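# Matching Lower and Upper Bounds for the Normal Approximation of the MSE Estimate of Soft FDR Thresholding in Correlated Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract:** Thresholding based on the false discovery rate (FDR) is a standard way to recover a sparse vector from noisy observations. Palionnaya and Shestakov proved that the usual estimate of its mean-square error is asymptotically normal for independent Gaussian noise. We determine how accurate this approximation is and how much dependence it tolerates. Let the noise be jointly Gaussian with an arbitrary correlation matrix $\Sigma$, and let the FDR level $\alpha$ be below an absolute constant. For soft thresholding of vectors with at most $s$ nonzero components, $1\le s\le\sqrt n/\log^2n$, the worst-case Kolmogorov distance to the normal law has the exact order
$$\min\Big\{1,\ \frac{\operatorname{tr}\Sigma^3}{(\operatorname{tr}\Sigma^2)^{3/2}}+\frac{s\log(\alpha^{-1}\log(n/s))}{(\operatorname{tr}\Sigma^2)^{1/2}}\Big\}.$$
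For the sparse classes and vanishing levels considered by Palionnaya and Shestakov, and for both soft and hard thresholding, asymptotic normality holds if and only if the largest eigenvalue of $\Sigma$ is $o((\operatorname{tr}\Sigma^2)^{1/2})$. For soft thresholding with slowly vanishing levels, this criterion extends to $s=o(\sqrt{n/\log n})$, and an example shows that it extends no further.

**Keywords:** false discovery rate; mean-square risk estimate; thresholding; rate of convergence; lower bound

## 1. Introduction

In genomics, imaging and signal processing one often has to decide which of many noisy measurements carry a signal. The Benjamini–Hochberg procedure [1] does this by controlling the expected fraction of false rejections, the FDR. Its cutoff can also serve as a threshold for estimating the signal, and the resulting estimates adapt to unknown sparsity [2,3].

The mean-square risk of thresholding depends on the unknown signal and has to be estimated. Zaspa and Shestakov [4] proved the consistency of the standard risk estimate at the FDR threshold. Palionnaya and Shestakov [5] proved its asymptotic normality for independent noise and sparsity $n^{1-\gamma}$, $\gamma>1/2$, and raised the question of the convergence rate. Palionnaya [6] gave an upper bound for this rate. Vorontsov and Shestakov [7] obtained asymptotic normality under a weak dependence condition; see also [8]. We know of no matching lower bound and no necessary condition on the dependence. The papers [9–11] allow general Gaussian correlation, but they study false discoveries and do not consider the risk estimate.

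In this paper we assume jointly Gaussian noise and a small FDR level, with no stationarity or mixing. For soft thresholding we find the exact order of the approximation error over vectors with at most $\sqrt n/\log^2 n$ nonzero components, for every correlation matrix. For hard thresholding we give upper and lower bounds that do not match in general. For both methods we obtain a necessary and sufficient condition for asymptotic normality on the classes of [5].

The leading term of the risk estimate is a Gaussian quadratic form, for which two-sided rates in terms of cumulants are known [12]. The difficulty lies in the remainder. It is discontinuous in the data, depends on the leading term, and must be bounded without losing a logarithm. Our treatment follows the idea of the concentration inequalities of Chen and Shao [13] for independent observations. We also use Tikhomirov's method of differential equations for characteristic functions [14] and a Gaussian Hölder inequality [15].

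Section 2 introduces the model and the tools. Section 3 controls the FDR threshold under arbitrary correlation. Section 4 contains the main results, and Section 5 concludes.

## 2. Preliminaries

We observe
$$X_i=\mu_i+W_i,\quad i=1,\dots,n,\qquad W\sim N(0,\Sigma),\quad \Sigma_{ii}=1.$$
A known common variance reduces to this case by scaling. The matrix $\Sigma$ may be singular. The sparse classes are
$$L_0(\eta)=\{\mu:\|\mu\|_0\le\eta n\},\qquad L_p(\eta)=\{\mu:|\mu|_{(k)}\le\eta (n/k)^{1/p}\text{ for all }k\},$$
where $0<p<2$ and $|\mu|_{(1)}\ge\dots\ge|\mu|_{(n)}$.

Let $\lambda_j$ be the eigenvalues of $\Sigma$, and put
$$\Lambda=\max_j\lambda_j,\qquad v=(\operatorname{tr}\Sigma^2)^{1/2},\qquad \kappa=v^{-3}\operatorname{tr}\Sigma^3 .$$
Since $v^2\ge n$ and $v^4\le n\operatorname{tr}\Sigma^3$,
$$1/v\le v/n\le\kappa\le\Lambda/v\le\kappa^{1/3}\le1. \tag{1}$$
The variable $Q=\sum_i(W_i^2-1)$ has mean zero, variance $2v^2$ and third moment $8\kappa v^3$, and $\|Q\|_4\le Cv$. Its characteristic function is
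$$\varphi(z)=\prod_je^{-\mathrm iz\lambda_j}(1-2\mathrm iz\lambda_j)^{-1/2}.$$
With $\Phi$ the standard normal distribution function, write
$$d(Y)=\sup_x|P(Y\le \sqrt2\,vx)-\Phi(x)|.$$
The letters $c,C$ denote positive absolute constants. In the proof of Theorem 4 they may depend on $p$.

We use three facts about Gaussian vectors. The first two are standard; see [16].

**(G1)** For locally Lipschitz $f,h$ with gradients of polynomial growth,
$$EW_if(W)=E(\Sigma\nabla f(W))_i,\qquad \operatorname{Cov}(f(W),h(W))=\int_0^1E\,\nabla f(W^{(r)})^{\top}\Sigma\nabla h(W)\,dr,$$
where $W^{(r)}=rW+\sqrt{1-r^2}\,W'$ and $W'$ is an independent copy of $W$. Our functions are continuously differentiable except when a coordinate takes one of finitely many values, so these formulas also apply to singular $\Sigma$.

**(G2)** Let $W=U+V$ with independent centered Gaussian $U,V$, and let $\Gamma$ be the covariance matrix of $V$. For an even function $h$ and any index set $J$,
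$$\operatorname{Var}\sum_{i\in J}E[h(W_i)\mid V]\le Eh(W_1)^2\,\operatorname{tr}\Gamma^2 .$$
Indeed, if $a_q$ are the orthonormal Hermite coefficients of $h$, the covariance of the terms $i$ and $j$ is $\sum_{q\ge2}a_q^2\Gamma_{ij}^q$.

**(G3)** ([15], Theorem 1.) If a centered Gaussian vector $U$ has covariance matrix $\Gamma\preceq q\operatorname{diag}\Gamma$ with $q\ge1$, then for nonnegative measurable $f_i$,
$$E\prod_if_i(U_i)\le\prod_i\big(Ef_i(U_i)^q\big)^{1/q}.$$

## 3. Mean-Square Risk and the FDR Threshold under Correlation

Hard thresholding estimates $\mu_i$ by $\hat\mu_i=X_i\mathbf 1(|X_i|>T)$, and soft thresholding by $\hat\mu_i=\operatorname{sign}(X_i)(|X_i|-T)_+$. The risk $R(T)=\sum_iE(\hat\mu_i-\mu_i)^2$ does not depend on the correlations. We write $R(T_{min})=\inf_{T\ge0}R(T)$.

Throughout, $0<\alpha\le\alpha_0$, where $\alpha_0$ is a sufficiently small absolute constant. Let
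$$\xi(t)=-\log\big(2-2\Phi(|t|)\big),$$
so that each $\xi_i=\xi(W_i)$ is standard exponential. Define $t_j>0$ by $\xi(t_j)=\log(n/(\alpha j))$. Let $k_F$ be the largest $j$ with $|X|_{(j)}\ge t_j$. The FDR threshold is $T_F=t_{k_F}$. If there is no such $j$, put $k_F=0$ and $T_F=t_1$.

The Mills ratio bounds $t\le\xi'(t)\le t+1$ give, for $x\ge t\ge0$,
$$x^2-t^2\le2(\xi(x)-\xi(t)),\qquad 2\xi(t)-\log(1+\xi(t))-C\le t^2\le2\xi(t). \tag{2}$$
In particular, for an integer $1\le s\le n/3$ and $L=\log(n/s)$,
$$t_s^2\ge2L-\log L+\log(1/\alpha)-C. \tag{3}$$
The maximality of $k_F$ and (2) imply
$$\min(|X|_{(j)},T_F)\le t_j,\qquad \#\{i:|X_i|>T_F\}\le k_F,\qquad sT_F^2\ge st_s^2-2k_F. \tag{4}$$

We will show that the noise alone causes on average $O(k_0)$ rejections, where
$$k_0=(\alpha\operatorname{tr}\Sigma^3/n)^{1/2}.$$
Put $\ell(k)=\log(e+n/(\alpha k))$. The function $\ell(k)$ decreases and $k\ell(k)$ increases. With $x=\alpha v/n\le\alpha\kappa$ we have $k_0=v\sqrt{\kappa x}$ and $n/(\alpha k_0)\le x^{-2}$. Since $\sqrt x\log(e^2/x)$ increases on $(0,1]$,
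$$k_0\le\sqrt\alpha\,\kappa v,\qquad k_0\ell(k_0)\le C\alpha^{1/4}v\kappa\log(e/\kappa). \tag{5}$$

Let $g(x)$ equal $0$ for $x\le0$, $x^2$ on $[0,1]$, and $2x-1$ for $x\ge1$. Note that $g'\le2\sqrt g$. For real $k>0$ define a smoothed count of large noise values:
$$Y_k=\sum_{i=1}^ng(\xi_i-l_k),\qquad l_k=\log\frac n{4\alpha k}-1 .$$

**Lemma 1.** *For $k\ge k_0$ we have $P(Y_k>k/2)\le C(k_0/k)^{3/2}$.*

**Proof.** Write $g_i=g(\xi_i-l_k)$ and $h_i=e^{g_i/8}-1$. These are even functions of $W_i$. Each of $Eg_i$, $Eh_i$, $Eh_i^2$ is at most $Ce^{-l_k}\le C\alpha k/n$, whatever the sign of $l_k$.

Put $M=k^{3/4}k_0^{1/4}$. Write $W=U+V$, where $V$ is the projection of $W$ onto the eigenspaces with $\lambda_j>M$. The two parts are independent, and the covariance matrix $\Gamma$ of $V$ satisfies
$$\operatorname{tr}\Gamma\le M^{-2}\operatorname{tr}\Sigma^3,\qquad \operatorname{tr}\Gamma^2\le M^{-1}\operatorname{tr}\Sigma^3 .$$
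Let $J=\{i:\Gamma_{ii}\le1/2\}$. At most $2\operatorname{tr}\Gamma$ indices lie outside $J$, so by Markov's inequality
$$P\Big(\sum_{i\notin J}g_i>k/4\Big)\le Ck_0^2/M^2 .$$

Let $\bar h=\sum_{i\in J}E[h_i\mid V]$. For small $\alpha_0$ we have $E\bar h\le k/128$. By (G2), $\operatorname{Var}\bar h\le Ckk_0^2/M$. Since $M\le k$, Chebyshev's inequality gives $P(\bar h>k/64)\le Ck_0^2/M^2$.

The covariance matrix of $(U_i)_{i\in J}$ is at most $MI$, and its diagonal entries are at least $1/2$. If $J$ is nonempty, (G3) therefore applies conditionally on $V$ with $q=2M\ge1$:
$$E\Big[\exp\Big(\frac1{8q}\sum_{i\in J}g_i\Big)\Bigm|V\Big]\le\prod_{i\in J}(1+E[h_i\mid V])^{1/q}\le e^{\bar h/q}.$$
On $\{\bar h\le k/64\}$ this gives $P(\sum_{i\in J}g_i>k/4\mid V)\le e^{-k/(128M)}$. Each of the three probability bounds is at most $C(k_0/k)^{3/2}$. $\square$

Let $S$ be a set of $s\ge0$ indices containing the support of $\mu$. Put $k_1=s+k_0$ and $\mathcal K=\{k_1,2k_1,4k_1,\dots\}$. Let $K$ be the smallest element of $\mathcal K$ such that $Y_k\le k$ for all $k\in\mathcal K$ with $k\ge K$. It is finite because, for fixed $W$, $Y_k=O(\log k)$ as $k\to\infty$.

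**Lemma 2.** *We have $EK\le Ck_1$, $k_F\le2K$, and $\sum_{i\notin S}(W_i^2-T_F^2)_+\le K$. Every index set $J$ with $|J|\le3K$ satisfies*
$$\sum_{i\in J}\big(1+W_i^2+\min(X_i^2,T_F^2)\big)\le CK\ell(K). \tag{6}$$

**Proof.** For $k\in\mathcal K$, the event $K=2k$ implies $Y_k>k$. So Lemma 1 gives $EK\le Ck_1$.

Suppose that $k_F>2K$. Choose $k\in\mathcal K$, $k\ge K$, with $2k<k_F\le4k$. At least $k_F-s>k$ indices outside $S$ have $\xi_i\ge\xi(T_F)\ge l_k+1$. Then $Y_k>k$, a contradiction.

If $k_F=0$, the sum in the third assertion vanishes. Otherwise $\xi(T_F)\ge l_K+1$, and by (2) its terms are at most $2(\xi_i-l_K-1)_+\le g(\xi_i-l_K)$. The sum is thus at most $Y_K\le K$.

Finally, $W_i^2\le2\xi_i\le2\ell(K)+2g(\xi_i-l_K)$. By (2) and (4),
$$\sum_{i\in J}\min(X_i^2,T_F^2)\le\sum_{j\le|J|}2\log\frac n{\alpha j}\le CK\ell(K).$$
These two bounds give (6). $\square$

## 4. Accuracy of the Normal Approximation for the Risk Estimate

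The risk estimate is $\hat R(T)=\sum_iF[X_i,T]$, where
$$F[x,T]=\begin{cases}\min(x^2,T^2)-1+2\cdot\mathbf 1(|x|>T)&\text{for soft thresholding},\\ x^2\mathbf 1(|x|\le T)-1+2\cdot\mathbf 1(|x|>T)&\text{for hard thresholding}.\end{cases}$$
For soft thresholding and fixed $T$ it is unbiased [17]. Write
$$D=\hat R(T_F)-R(T_{min}),\qquad \Delta=\sup_{\mu\in L_0(s/n)}d(D).$$
Thus $\Delta$ is the largest coverage error of the one-sided confidence intervals for $R(T_{min})$ based on the normal approximation. The starting point is the following result, which has an analogue for $L_p$.

**Theorem 1** ([5]). *Let $\Sigma=I$ and $\mu\in L_0(s/n)$, where $\log^5n\le s\le n^{1-\gamma}$ and $1/2<\gamma<1$. If $\alpha\to0$ and $\alpha s/(\log n\,(\log\log n)^2)\to\infty$, then $D/\sqrt{2n}\Rightarrow N(0,1)$.*

We need two lemmas on perturbations of $Q$. Let $\tau\ge1$ and
$$H=\sum_{i\in S}\big(h_i(W_i)-Eh_i(W_i)\big),\qquad \beta=\frac{\tau s\Lambda+\tau^2s\min(s,\Lambda)}{v^2},$$
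where the $h_i$ are continuous and piecewise smooth with $|h_i'(w)|\le2\tau+2|w|$. When $H=0$ we take $\beta=0$. Put $G=Q+H$.

**Lemma 3.** *We have $d(G)\le C\kappa+C\beta\log(e/\kappa)$.*

**Proof.** Let $f(z)=Ee^{\mathrm izG}$, $z\ge0$, and $B=(I-2\mathrm iz\Sigma)^{-1}$. Integrate by parts in $E[W^\top BWe^{\mathrm izG}]$, using $\nabla G=2W+\nabla H$. After rearranging,
$$E[Qe^{\mathrm izG}]=(\operatorname{tr}B\Sigma-n)f(z)+\mathrm izE[\nabla H^\top\Sigma BW\,e^{\mathrm izG}].$$
Since $E|(\Sigma BW)_i|^2\le(\Sigma^3)_{ii}\le\Lambda^2$, the last term has modulus at most $Cz\tau s\Lambda$.

The submatrix of $\Sigma$ on $S$ has norm at most $\min(s,\Lambda)$. So the covariance identity in (G1) gives $|E[He^{\mathrm izG}]|\le Cz\beta v^2$. As $\varphi'/\varphi=\mathrm i(\operatorname{tr}B\Sigma-n)$, we obtain
$$|f'-(\varphi'/\varphi)f|\le Cz\beta v^2. \tag{7}$$

The eigenvalues not exceeding $2\kappa v$ contribute at least $v^2/2$ to $\sum\lambda_j^2$. Hence, for $0\le z\le1/(\kappa v)$,
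$$-(\log|\varphi|)'(z)=\sum_j\frac{2z\lambda_j^2}{1+4z^2\lambda_j^2}\ge\frac{zv^2}{17}.$$
Integrating $(f/\varphi)'$ and using (7), we get in this range
$$|f(z)-\varphi(z)|\le C\beta v^2\int_0^zue^{-v^2(z^2-u^2)/34}du\le C\beta\min(1,v^2z^2).$$
Also $|\log\varphi(z)+v^2z^2|\le C\kappa v^3z^3$, so in the same range
$$|\varphi(z)-e^{-v^2z^2}|\le C\kappa v^3z^3e^{-v^2z^2/34}.$$
The lemma now follows from Esseen's smoothing inequality ([18], XVI.3),
$$d(G)\le C\kappa+C\int_0^{1/(\kappa v)}|f(z)-e^{-v^2z^2}|\,\frac{dz}z.\qquad\square$$

The next lemma shows that an error of size $K$ costs no more than a deterministic shift of size $k_1$, although $K$ and $G$ are dependent.

**Lemma 4.** *If a random variable $\tilde G$ satisfies $|\tilde G-G|\le y+\omega K$ for numbers $y\ge0$ and $\omega>0$, then*
$$d(\tilde G)\le C\Big(\kappa+\beta\log\frac e\kappa+\frac{y+\omega k_1}v\Big).$$

**Proof.** We may assume $\beta\le1$. We first show that, for any interval $I$ and $k_0\le k\le v/\ell(k_0)$,
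$$P(Y_k>k,\ G\in I)\le C\frac{|I|}v\Big(\frac{k_0}k\Big)^{9/8}+C(\kappa+\beta)\Big(\frac{k_0}k\Big)^{3/4}. \tag{8}$$

Write $\partial f=\nabla f^\top\Sigma W$. By (G1), $E[Qf]=E\,\partial f$. Let $\chi=\chi_0(Y_k/k)$, where $\chi_0$ is a fixed smooth nondecreasing function equal to $0$ below $1/2$ and to $1$ above $1$. Take a continuously differentiable $\Psi$ with $\mathbf 1_I\le\Psi'\le1$ and $|\Psi|\le|I|$. The choice $f=\chi\Psi(G)$ gives
$$E[\chi\Psi'(G)\,\partial G]\le|I|\,\big(E[|Q|\chi]+E|\partial\chi|\big).$$
Here $\partial G=2v^2+A$, where $A=2(W^\top\Sigma W-v^2)+\partial H$ and
$$\|A\|_4^2\le C\operatorname{tr}\Sigma^4+C(\tau s\Lambda)^2\le Cv^4(\kappa+\beta).$$
Put $P_k=P(Y_k>k/2)$. Since $2v^2+A\ge v^2-A^2/(4v^2)$, Hölder's inequality yields
$$P(Y_k>k,\ G\in I)\le\frac{|I|}{v^2}\big(CvP_k^{3/4}+E|\partial\chi|\big)+C(\kappa+\beta)P_k^{1/2}. \tag{9}$$

The derivative $\partial\chi$ vanishes unless $k/2<Y_k<k$. By $g'\le2\sqrt g$ and the Cauchy–Schwarz inequality,
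$$E|\partial\chi|\le C\Big(\frac{P_k}k\sum_iE\big[(1+W_i^2)(\Sigma W)_i^2\,\mathbf 1(\xi_i>l_k)\big]\Big)^{1/2}.$$
Gaussian regression gives $E[(\Sigma W)_i^2\mid W_i]\le(\Sigma^3)_{ii}(1+W_i^2)$. By (2), $E[(1+W_i^2)^2\mathbf 1(\xi_i>l_k)]\le C\ell(k)^2\alpha k/n$. Therefore, by Lemma 1 and $k\ell(k)\le v$,
$$E|\partial\chi|\le CP_k^{1/2}k_0\ell(k)\le Cv(k_0/k)^{7/4}.$$
Substituting this and Lemma 1 into (9) proves (8).

Splitting according to the value of $K$, we have for every $x$
$$P(\tilde G\le x)\le P(G\le x+y+\omega k_1)+\sum_{k\in\mathcal K}P(Y_k>k,\ x+y<G\le x+y+2\omega k).$$
By (8), the terms with $k\le v/\ell(k_0)$ sum to at most $C(\omega k_1/v+\kappa+\beta)$. By Lemma 1 and (5), the other terms sum to at most $C(k_0\ell(k_0)/v)^{3/2}\le C\kappa$.

In the same way, $P(\tilde G\le x)$ is at least $P(G\le x-y-\omega k_1)$ minus the corresponding sum for the intervals $(x-y-2\omega k,\,x-y]$. Lemma 3 completes the proof. $\square$

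We can now prove the main result.

**Theorem 2.** *There are absolute constants $\alpha_0,c,C>0$ with the following property. Let $\Sigma$ be any correlation matrix, $0<\alpha\le\alpha_0$, $1\le s\le n/3$, and $b=\log(\alpha^{-1}\log(n/s))$. For soft thresholding,*
$$\Delta\ge c\min\{1,\ \kappa+sb/v\}.$$
*If in addition*
$$\min(s,\Lambda)\le v/\log^2n, \tag{10}$$
*then*
$$\Delta\le C\min\{1,\ \kappa+sb/v\}.$$
*Condition (10) holds for every $\Sigma$ when $s\le\sqrt n/\log^2n$.*

**Proof.** *Upper bound.* Put $L=\log(n/s)$ and $\tau^2=2L$. Take
$$h_i(w)=\min((\mu_i+w)^2,\tau^2)-w^2,\qquad m=\sum_{i\in S}Eh_i(W_i).$$
Then $\hat R(T_F)=Q+H+m+E_1+E_2$, where
$$E_1=2\,\#\{i:|X_i|>T_F\}-\sum_{i\notin S}(W_i^2-T_F^2)_+,$$
$$E_2=\sum_{i\in S}\big(\min(X_i^2,T_F^2)-\min(X_i^2,\tau^2)\big).$$
By Lemma 2, $-K\le E_1\le4K$. By (2)–(4),
$$E_2\le\sum_{j\le s}(t_j^2-\tau^2)_+\le2\sum_{j\le s}\log\frac s{\alpha j}\le Csb,$$
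$$E_2\ge-s(\tau^2-T_F^2)_+\ge-Csb-4K .$$

Next we compare $m$ with $R(T_{min})$. The risk of a zero component is
$$r_0(T)=E(|W_1|-T)_+^2\asymp(1+T)^{-3}e^{-T^2/2}.$$
Unbiasedness, applied to the components in $S$, gives $R(\tau)\le m+Cs$ and
$$R(T)\ge m-s(\tau^2-T^2)_++(n-s)r_0(T).$$
For $T\ge\tau$ the right side is at least $m$. For $u=\tau^2-T^2>0$ it is at least
$$m-s(u-cL^{-3/2}e^{u/2})\ge m-s(3\log L+C).$$
Thus $|m-R(T_{min})|\le Csb$, and
$$|D-Q-H|\le Csb+CK. \tag{11}$$
Lemma 4 and (5) give $\Delta\le C(\kappa+sb/v+\beta\log(e/\kappa))$.

It remains to absorb the last term. Both $\tau^2$ and $\log(e/\kappa)$ are at most $C\log n$. By (10), the second summand of $\beta$ contributes at most $Cs/v$. So does the first if $\Lambda\le v/\log^2n$. Otherwise $s\le v/\log^2n$, and (1) and Young's inequality give
$$\frac{\tau s\Lambda}{v^2}\log\frac e\kappa\le C\frac{\tau s}v\kappa^{1/4}\le C\kappa+C\Big(\frac{\tau s}v\Big)^{4/3}\le C\kappa+C\frac sv .$$

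*Lower bound from the correlation.* Use the primitive of the Fejér kernel,
$$\psi(x)=\int_0^1(1-u)\frac{\sin ux}u\,du,\qquad \psi'(x)=\frac{1-\cos x}{x^2}\in[0,1/2].$$
It is odd and nondecreasing, with total variation $\pi$. Hence $|E\psi(D/v)|\le\pi\,d(D)$.

For $0\le u\le1$ we have $\varphi(u/v)=|\varphi(u/v)|e^{-\mathrm i\theta(u)}$, where $|\varphi(u/v)|\ge e^{-u^2}$ and
$$\theta(u)=\frac12\sum_j(x_j-\arctan x_j),\qquad x_j=2u\lambda_j/v\in[0,2].$$
On $[0,2]$ we have $x^3/15\le x-\arctan x\le x^3/3$. Thus $\frac4{15}\kappa u^3\le\theta(u)\le\frac43<\frac\pi2$, and
$$E\psi(Q/v)=-\int_0^1(1-u)|\varphi(u/v)|\frac{\sin\theta(u)}u\,du\le-c\kappa. \tag{12}$$

Take $\mu=0$. Then $D\le Q+2k_F$. Lemma 2 with $S=\varnothing$ and (5) give $Ek_F\le C\sqrt\alpha\,\kappa v$. So $E\psi(D/v)\le-(c-C\sqrt\alpha)\kappa$, and for small $\alpha_0$
$$\Delta\ge c\kappa. \tag{13}$$

*Lower bound from the signal.* Put $r=\min(s,\lceil v/b\rceil)$ and $L'=\log(n/r)\ge L$. Let $\mu$ equal $a$ on a set $S$ of size $r$ and vanish elsewhere, and define $K$ for this set. The choice $T^2=2L'-3\log L'$ shows that, for every $a$,
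$$R(T_{min})\le r(1+T^2)+nr_0(T)\le r(2L'-3\log L'+C).$$
As $a\to\infty$ with $n$ fixed, the probability that $|X_i|>t_1$ for all $i\in S$ tends to one. On this event
$$\hat R(T_F)=Q-\sum_{i\in S}W_i^2+rT_F^2+E_1 .$$
By (3), (4) and Lemma 2, it follows that
$$D\ge Q+rb-\Big(\sum_{i\in S}W_i^2+5K+Cr\Big).$$
The expectation of the bracket is at most $C(r+\kappa v)$.

By Lemma 3, $d(Q)\le C\kappa$. Also $E\psi(\sqrt2Z+x)\ge c\min(1,x)$ for a standard normal $Z$ and $x\ge0$. Put $y=\min(1,rb/v)=\min(1,sb/v)$. Letting $a\to\infty$, we obtain
$$\pi\Delta\ge cy-Cr/v-C\kappa .$$
The choice of $r$ and (1) give $r/v\le y/b+\kappa$. Since $b\ge\log(1/\alpha_0)$, for small $\alpha_0$ we get $\Delta\ge cy-C\kappa$. Combined with (13), this yields $\Delta\ge c(y+\kappa)$. $\square$

For independent noise and large $n$, condition (10) holds for all $s$, and $\Delta\asymp\min(1,sb/\sqrt n)$. In Theorem 1 with $s=\lfloor n^{1-\gamma}\rfloor$, the exact worst-case rate for soft thresholding is therefore
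$$n^{1/2-\gamma}\log(\alpha^{-1}\log n).$$

As a second example, let $\Sigma_{ij}\asymp(1+|i-j|)^{-\rho}$ with $0<\rho<1$. Grouping index pairs and triples by their diameter gives $\operatorname{tr}\Sigma^2\asymp n\sum_{j\le n}j^{-2\rho}$ and $\operatorname{tr}\Sigma^3\asymp n\sum_{j\le n}j^{1-3\rho}$. The first term of the rate then has the following orders.

| $\rho$ | $(0,1/2)$ | $1/2$ | $(1/2,2/3)$ | $(2/3,1)$ |
|---|---|---|---|---|
| $\kappa$ | $1$ | $(\log n)^{-3/2}$ | $n^{3/2-3\rho}$ | $n^{-1/2}$ |

The case $\rho<1/2$ corresponds to Rosenblatt's non-normal limit for $Q$ [19].

For hard thresholding the same lemmas give the following bounds.

**Theorem 3.** *For hard thresholding, any correlation matrix $\Sigma$, $0<\alpha\le\alpha_0$ and $1\le s\le n/3$,*
$$c\kappa\le\Delta\le C\Big(\kappa\log\frac e\kappa+\frac{s\ell(s)}v\Big).$$
*If $\alpha s\ge18v^2/n$, then also $\Delta\ge c\min\{1,\alpha s\ell(s)/v\}$.*

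**Proof.** Let $J=S\cup\{i:|X_i|>T_F\}$, so that $|J|\le3K$. Outside $J$ we have $F[X_i,T_F]=W_i^2-1$. By (6), $|\hat R(T_F)-Q|\le CK\ell(K)$. Also $R(T_{min})\le R(\sqrt{2\log(n/s)})\le Cs\ell(s)$. Hence $|D-Q|\le C\ell(k_1)K$. Since $k_1\ell(k_1)\le s\ell(s)+k_0\ell(k_0)$, the upper bound follows from (5) and Lemma 4 with $H=0$. The proof of (13) applies without change.

For the last assertion let $\mu$ equal $a$ on $S$, and let $a\to\infty$. We have $R(T_{min})\ge sE\min(W_1^2,a^2)\to s$. Put
$$Q'=\sum_{i\notin S}(W_i^2-1),\qquad N=\#\{i\notin S:|W_i|>t_s\}.$$
For small $\alpha_0$ we have $T_F\ge t_n\ge2$. With probability tending to one, all components in $S$ exceed $t_1$. Then $T_F\le t_s$ and
$$D\le Q'-(t_s^2-2)N+o(1).$$
Here $t_s^2-2\ge c\ell(s)$ and $EN\ge2\alpha s/3$. By (G2) with $V=W$, $\operatorname{Var}N\le\alpha sv^2/n$. By Chebyshev's inequality, the event $\{N\ge\alpha s/3,\ |Q'|\le3v\}$ has probability at least $1-1/2-2/9$.

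The computation in (12), applied to the submatrix outside $S$, gives $E\psi(Q'/v)\le0$. Since $\psi$ is nondecreasing and $\psi'\ge c$ on $[-4,3]$,
$$\limsup_{a\to\infty}E\psi(D/v)\le-c\min\{1,\alpha s\ell(s)/v\}.\qquad\square$$

**Remark.** In [5] thresholds are restricted to $T\le T_U=\sqrt{2\log n}$. In the range of Theorem 1 for $s$ and $\alpha$, and for large $n$, truncation at $T_U$ does not affect Theorems 2 and 3. Indeed, $t_s\le T_U$ in that range. If the truncation is active, at most $s+Y_K\le2K$ observations exceed the threshold, and the bounds drawn from (4) and Lemma 2 persist. All thresholds used to bound $R(T_{min})$ from above are at most $T_U$. In the lower bounds, $r=s$ and the truncation is inactive for large signals. At $\mu=0$ it adds at most $2\,\#\{i:|W_i|>T_U\}$ to the bound on $D$, and this has expectation $o(1)=o(\kappa v)$.

We next determine exactly which correlations preserve asymptotic normality on the classes of [5].

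**Theorem 4.** *Let $1/2<\gamma<1$, and let $\mu\in L_0(n^{-\gamma})$ or $\mu\in L_p(n^{-\gamma/p})$ with $0<p<2$. Let $\alpha\to0$ and $\alpha\ge1/n$. For soft or hard thresholding and any sequence of correlation matrices,*
$$D=Q+o_P(v). \tag{14}$$
*If $\Lambda/v\to0$, then $D/(\sqrt2v)\Rightarrow N(0,1)$. Otherwise no deterministic centering and scaling of $\hat R(T_F)$ converges to $N(0,1)$.*

**Proof.** Put $\delta=1/(1+t_1)\asymp(\log n)^{-1/2}$, and now let $S=\{i:|\mu_i|>\delta\}$. In both classes
$$s=|S|\le Cn^{1-\gamma}\log n,\qquad \sum_{i\notin S}\mu_i^2\le Cn^{1-\gamma}.$$
If $i\notin S$ and $|X_i|\ge t_j$, then $\xi_i\ge\xi(t_j)-1$. Define $k_0$, $Y_k$ and $K$ with $e\alpha$ in place of $\alpha$. The proof of Lemma 2 then again gives $EK\le Ck_1$, $k_F\le2K$ and (6). With $J$ as in Theorem 3, we obtain
$$\Big|\hat R(T_F)-Q-\sum_{i\notin S}(2\mu_iW_i+\mu_i^2)\Big|\le CK\ell(K).$$
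The right side is $o_P(v)$, by (5), $\alpha\to0$ and $s\ell(s)=o(\sqrt n)$. The sum on the left has mean $O(n^{1-\gamma})=o(v)$ and variance $O(\Lambda n^{1-\gamma})=o(v^2)$.

At the threshold $T_U$, a component in $S$ has risk $O(\log n)$. A component outside $S$ has risk at most $\mu_i^2+O(n^{-1}\log n)$. Hence $R(T_{min})=o(\sqrt n)$, which proves (14).

If $\Lambda/v\to0$, then $\kappa\to0$ and Lemma 3 applies. Otherwise, by (1), $\kappa$ is bounded away from zero along a subsequence. The fourth moments of $Q/v$ are bounded. So a further subsequence converges to a law with mean zero, variance 2 and positive third moment. This law is nondegenerate and not normal, and the convergence of types theorem excludes every other normalization. $\square$

The last result locates the sparsity at which this criterion fails.

**Theorem 5.** *Consider soft thresholding with $\alpha\to0$ and $\log(1/\alpha)=o(\sqrt{\log n})$.*

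*(a) The conclusions of Theorem 4 hold for $\mu\in L_0(s/n)$ whenever $1\le s=o(\sqrt{n/\log n})$.*

*(b) For $s=\lfloor\sqrt{n/\log n}\rfloor$ there are $\mu\in L_0(s/n)$ and $\Sigma$ such that $\Lambda/v\to0$ and $\kappa+sb/v\to0$, but*
$$\frac D{\sqrt2v}\Rightarrow Z_1+\sqrt2\min(Z_2,0)+\frac1{\sqrt\pi},$$
*where $Z_1,Z_2$ are independent standard normal variables. This limit is not normal.*

**Proof.** In both cases $sb=o(\sqrt n)$ and $EK=o(v)$. So (11), whose proof did not use (10), gives $D=Q+H+o_P(v)$. In case (a), $\|H\|_2\le C\tau s=o(v)$, and (14) follows.

For (b), let $W_i=Z_2$ for all $i\in S$, and let the other noise components be independent of each other and of $Z_2$. Then $\Lambda=s$ and $v^2=n-s+s^2\sim n$. Take $\mu_i=\tau=\sqrt{2\log(n/s)}$ on $S$, so that $s\tau\sim\sqrt n$. We have
$$H=2s\tau\big(\min(Z_2,0)+(2\pi)^{-1/2}\big)+O_P(s),\qquad Q=\sum_{i\notin S}(W_i^2-1)+O_P(s).$$
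The central limit theorem gives the stated limit. It is not normal, by Cramér's decomposition theorem. $\square$

In particular, $\log^2n$ in (10) cannot be replaced by $\sqrt{\log n}$.

## 5. Conclusions

For soft FDR thresholding with a small level, and under condition (10), the error of the normal approximation has two sources: the skewness $\kappa$ of the noise energy, and a shift of order $sb/v$ between the FDR and oracle thresholds. Theorem 2 shows that neither term can be reduced by more than a constant factor. On the classes of [5], with jointly Gaussian noise, independence can be weakened to $\Lambda=o(v)$ and no further, for both types of thresholding.

We have not determined the exact rate for hard thresholding in general, for the classes $L_p$, or when (10) fails. Confidence intervals based on these results also require $v$ to be known or estimated.
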